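# The Complexity of Reasoning with Cardinality Restrictions, Nominals and Regular Roles: $\mathcal{ZOIQ}$ is NExpTime-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of the Description Logic $\mathcal{ZOIQ}$, which combines nominals, inverse roles and number restrictions on simple roles with regular expressions over roles. Consistency of $\mathcal{ZOIQ}$ knowledge bases is NExpTime-complete, both over arbitrary and over finite models. This holds with cardinality restrictions on concepts and with binary coding of numbers. Hence regular roles can be added to $\mathcal{ALCQIO}$ at no cost in worst-case complexity. The result covers $\mathcal{CINO}$, that is, propositional dynamic logic with converse, nominals and graded modalities, whose decidability has been a long-standing question in the literature. The proof shows that a finite model can be rearranged so that it has a compressed description of exponential size. The existence of an infinite model is then reduced to a finite problem of the same kind.

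## 1. Introduction

Description Logics (DLs) with regular role expressions can state that an element is reachable from another one. For example, the following concept describes stations that have at most one supplier, supply at most three others, and are connected to a particular plant through operating stations:

$$(\leqslant 1\ \texttt{feeds}^-\ \top)\sqcap(\leqslant 3\ \texttt{feeds}\ \top)\sqcap\exists(\texttt{feeds}^-\circ id(\texttt{Operating}))^*.\texttt{PLANT}$$

Besides a regular role, it uses inverse roles ($\mathcal I$), number restrictions ($\mathcal Q$) and a nominal ($\mathcal O$). With regular roles and any two of these three features, consistency is ExpTime-complete (De Giacomo, 1995; Calvanese et al., 2009).

Tobies (2000) proved that the three features together give NExpTime-completeness already without regular roles. He pointed out that this explains why De Giacomo's reductions stop short of the full combination $\mathcal{CINO}$. To our knowledge, no upper bound has been published for $\mathcal{CINO}$ or for its extension $\mathcal{ZOIQ}$. With fixpoints in place of regular roles, the combination is undecidable (Bonatti & Peron, 2004).

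We show that Tobies' lower bound is tight for all of $\mathcal{ZOIQ}$. Figure 1 lists the results.

| | $\mathcal{ALCQIO}$ | $\mathcal{CINO}$ | $\mathcal{ZOIQ}$ |
|---|---|---|---|
| Concept satisfiability | NExpTime-c. | **NExpTime-c.** | **NExpTime-c.** |
| Consistency | NExpTime-c. | **NExpTime-c.** | **NExpTime-c.** |
| Finite consistency | NExpTime-c. | **NExpTime-c.** | **NExpTime-c.** |

Figure 1: Entries whose upper bound is proved here are in bold. Knowledge bases may contain cardinality restrictions, and numbers may be coded in binary.

The upper bounds for $\mathcal{ALCQIO}$ come from $C^2$, two-variable logic with counting (Pratt-Hartmann, 2005), which cannot express reachability. The closest earlier work is by Jung et al. (2020). They decide two fragments with functional roles and restricted use of the Kleene star, one in NExpTime and one in 2-NExpTime. Finite satisfiability is also decidable for $\mathcal{ALCQIO}$ with designated forests (Kotek et al., 2015) and for $C^2$ with two forests (Charatonik & Witkowski, 2016). Michaliszyn and Witkowski (2026) and Jeż et al. (2026) treat two-variable logic with arbitrarily many successor relations. Bednarczyk (2024) studies $\mathcal{ZOIQ}$ over forest-like models. The difficulty in the general case is that one path may use the same edge several times and in both directions, so that changing an edge can cut it in several places.

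Section 2 defines the logic. Section 3 reduces consistency to a problem about gluing tiles that carry wires. Section 4 solves this problem for finitely many tiles. Its main step shows that, after a normalisation, any two large sets of compatible ports contain a pair that can be glued. Section 5 treats infinite models.

## 2. The Logic $\mathcal{ZOIQ}$

**Definition 2.1** *Let $A$, $o$ and $r$ range over concept names, nominals and role names. Simple roles $S$, roles $E$ and concepts $C$ are given by*

$$\begin{aligned}
S&::= r\mid r^-\mid S\cap S\mid S\cup S\mid S\setminus S\\
E&::= S\mid \mathsf U\mid id(C)\mid E\cup E\mid E\circ E\mid E^*\\
C&::= A\mid o\mid \neg C\mid C\sqcap C\mid \exists E.C\mid (\geqslant n\ S\ C)\mid \exists S.\mathsf{Self}.
\end{aligned}$$

*The semantics is the usual one. Nominals denote singletons, $\mathsf U$ is the universal role, $id(C)$ is the identity on $C$, and $\exists S.\mathsf{Self}$ holds at $d$ iff $(d,d)\in S^{\mathcal I}$. A* knowledge base *is a finite set of inclusions $C\sqsubseteq C'$ and $S\sqsubseteq S'$ and cardinality restrictions $(\geqslant n\ C)$ and $(\leqslant n\ C)$. It is* (finitely) consistent *if it has a (finite) model.*

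Numbers are coded in binary, and we use the standard abbreviations. Assertions about individuals can be written with nominals.

A knowledge base in *normal form* mentions at least one nominal and consists of:

- **(N1)** a Boolean combination of concept names, nominals and concepts $\exists r.\mathsf{Self}$, which every element must satisfy;
- **(N2)** axioms $A\sqsubseteq(\leqslant n\ S\ B)$ for concept names $A,B$;
- **(N3)** axioms $A\sqsubseteq(\geqslant n\ S\ B)$ for concept names $A,B$;
- **(N4)** a set $G$ of concept names called *goals*, some of them *final*, and *rules* $(g,S,g')$ with $g,g'\in G$ and $S$ a simple role or the identity.

A *goal pair* is a pair $(d,g)$ with $d\in g^{\mathcal I}$. A *step* leads from a goal pair $(d,g)$ to a goal pair $(d',g')$ if $(d,d')\in S^{\mathcal I}$ for some rule $(g,S,g')$. Condition (N4) requires that finitely many steps lead from each goal pair to one with a final goal.

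**Lemma 2.2** A knowledge base can be brought into normal form in polynomial time, preserving consistency and finite consistency in both directions.

**Proof.** As in the spy-point technique (see Tobies, 2000), add $\top\sqsubseteq\exists u^-.o$ for fresh $u$ and $o$. Replace $\mathsf U$ by $u^-\circ u$, $(\bowtie n\ C)$ by $o\sqsubseteq(\bowtie n\ u\ C)$, and $S\sqsubseteq S'$ by $\top\sqsubseteq\forall(S\setminus S').\bot$.

Introduce complementary names for each subconcept and its negation, and require each name to imply the concept it stands for. For $\exists E.C$ and $\forall E.C$, take an automaton for $E$ with a fresh concept name for each state. In the universal case, (N1) and (N2) propagate these names along the transitions. In the existential case the states become goals. Each test gets a state of its own, and (N1) enforces the tests and, at final states, $C$. ∎

## 3. Reducing Consistency to Wiring Problems

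### 3.1 Wiring Systems

**Definition 3.1** *Fix $k\ge2$ and a finite set of* colours. *A* port *has a colour, a sign, and $k$ numbered* slots. *Colour and sign determine which slots are* entries *and which are* exits, *and reversing the sign exchanges the two. A* diagram *is a countable set of ports with a partial function from entries to exits, whose pairs are called* wires. *Disjoint union is written $F+H$.*

*A* matching *of a diagram divides its ports into* edges, *each consisting of a positive and a negative port of one colour. The two slots numbered $i$ of an edge form its* lane *$i$. If a wire starts at the entry of a lane, the lane at its other end is the* successor *of that lane. The* strand *of a lane consists of the lane and its iterated successors. A* solution *is a matching in which all strands are finite.*

*A* wiring system *consists of a finite diagram $R$, the* root, *and a finite set $T$ of* tiles, *which are diagrams with at most three ports. It is* (finitely) solvable *if the sum of $R$ and countably (finitely) many copies of tiles has a solution.*

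The root and the copies of tiles are called *pieces*. The *size* $N\ge2$ of a system bounds its numbers of colours, tiles and ports. We write $\mathrm{poly}(k)$ for fixed polynomials in $k$.

For a finite diagram, a solution is a matching without a cycle of lanes. If some pairs of ports are *glued* without creating a cycle, we get a diagram on the remaining, *open*, ports by composing wires.

The following lemma combines the parity argument of Cygan et al. (2011) with the pigeonhole argument behind the fundamental trace identity (Procesi, 1976).

**Lemma 3.2** Given $2^k+1$ edges of one colour in a solution, some non-identical permutation of their negative ports yields another solution.

**Proof.** By gluing all other edges, we may assume that these are the only ones. Consider assignments of bits to slots in which the two ends of each wire agree and every entry without a wire gets 0. An assignment *fits* a matching if matched ports carry the same vector in $\{0,1\}^k$. A matching with $z$ cycles is fitted by exactly $2^z$ assignments, so this number is odd precisely for solutions.

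In each assignment, two positive ports carry the same vector. Exchanging their partners shows that the assignment fits an even number of matchings. Hence the number of solutions is even. ∎

### 3.2 Tagging a Model

Gluing tiles may connect two elements twice. To exclude this, we tag elements in the manner of Pratt-Hartmann (2005). Reachability makes it harder to bound the number of tags.

Let $\mathcal K$ be in normal form. The *type* of an element records its concept names, nominals and loops. A *link* is a pair of distinct elements related by a role name in some direction, together with the roles that relate them. An *annotation* of a model chooses $n$ witnesses for each applicable axiom (N3), and a step for each non-final goal pair, such that every sequence of chosen steps is finite.

A link is *active at* its end $d$ if it leads to a chosen witness of $d$, carries a chosen step from $d$, or is counted by an axiom (N2) that applies to $d$. At most $b$ links are active at an element, where $b\ge1$ is exponential in $|\mathcal K|$. A link that is active only at $d$ is an *arrow* with *tail* $d$, and its other end is its *head*. Moving the head to another element of the same type, different from $d$ and not linked to it, preserves (N1)–(N3).

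**Lemma 3.3** If $\mathcal K$ has a (finite) model, then it has a countable (finite) annotated model with distinguished elements (*hubs*), distinguished arrows (*jumps*), distinguished goal pairs (*inner* pairs), and a *tag* for each element from a range exponential in $|\mathcal K|$, such that:

1. Every link is active at some end. Jumps lead from non-hubs to hubs. Apart from incoming jumps, each element has finitely many links.
2. Nominals denote hubs, and no other element has the tag of a given hub.
3. All goal pairs at hubs are inner. The step from an inner pair leads to an inner pair and uses no jump.
4. Linked elements have different tags. So do two neighbours $e\neq e'$ of $d$ if the link to $e$ is active at $d$.

**Proof.** Annotate a model using shortest paths. Restrict it to the closure of the nominals under chosen witnesses and steps, and delete the links that are active at neither end.

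As hubs take $b$ elements of each type, or all of them if there are fewer. The inner pairs are those reached by chosen steps from goal pairs at hubs. Let $\Delta_0$ be the finite set consisting of the hubs, the elements of inner pairs, and the ends of links active at a hub.

For each $d\notin\Delta_0$, move the heads of its arrows to distinct hubs of the same types. These are the jumps. The element $d$ has no other links to hubs, so we obtain an interpretation satisfying (N1)–(N3). A sequence of steps is unchanged up to its first jump and then runs through inner pairs, so it is finite. This gives 1 and 3.

Only finitely many arrows are not jumps. Number their endpoints with distinct integers, and index the arrows at each tail by $1,\dots,b$. The *kind* of such an arrow consists of its index, its roles, the types and inner goals of its ends, and the rules of the steps it carries. Permute heads within kinds so that the result is still an annotated model and the sum of the products $\text{tail}\cdot\text{head}$ is maximal. Properties 1 and 3 are preserved.

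Put $D=2^{|G|}+1$ and $L=(4b+3)D$. Suppose a kind contains $L$ arrows with increasing tails and strictly decreasing heads. Two of them *clash* if the tail of one equals, or is linked to, the head of the other. There are at most $(2b+1)L$ clashes, so some $D$ of the arrows have none.

Form a diagram with one edge for each of these $D$ arrows and one lane per goal. Its wires follow the chosen steps up to the next use of one of the arrows. By Lemma 3.2, some non-trivial permutation of the heads keeps all sequences of steps finite. It increases the sum, a contradiction.

By Dilworth's theorem, each kind therefore splits into fewer than $L$ classes in which the head is a non-decreasing function of the tail. (This is a queue layout in the sense of Heath and Rosenberg, 1992.) The total number $c$ of classes is exponential.

Give the hubs private tags. Among any $m$ non-hubs, we count the pairs that property 4 requires to differ.

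- At most $bm$ pairs are linked.
- At most $b^2m$ pairs are the ends of a path $e,d,e'$ whose first link is active at $e$ and whose second is active at $d$.
- Every remaining pair consists of the heads of two arrows with a common tail. For two fixed classes, these pairs form a chain in the product order, so there are at most $2m$ of them.

Thus every $m$ non-hubs span at most $(b+b^2+2c^2)m$ such pairs. By greedy colouring and compactness, $2(b+b^2+2c^2)+1$ further tags suffice. ∎

### 3.3 Encoding Models by Tiles

**Lemma 3.4** A nondeterministic exponential-time procedure computes from $\mathcal K$ wiring systems with $k=2|G|+2$, such that $\mathcal K$ is (finitely) consistent iff one of them is (finitely) solvable.

**Proof.** A *label* consists of a type satisfying (N1), a tag, a set of inner goals, and a plan. The plan assigns a rule to each non-final goal of the type and says whether its step stays at the element or uses a link. Steps that stay must be legal for the type, preserve innerness, and form no cycle.

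The procedure guesses the labels of the hubs. They have distinct tags, all their goals are inner, and each nominal occurs in exactly one of them. Labels of non-hubs have other tags and no nominals.

An element is represented by a *spine*. This is a row consisting of a start tile, one tile for each link other than an incoming jump, and an end tile. The colour of an edge of the spine records:

- the label;
- the count so far for each axiom (N2) and (N3), including loops and capped at $n+1$;
- the goals whose steps have been assigned to a link;
- the tag of the previous neighbour, and whether that link was declared active here.

A link tile specifies the neighbour's label, the roles, a non-empty set of ends at which the link is declared active, and the goals whose steps it carries. These steps must obey the plan, lead to goals of the neighbour, and preserve innerness. Neighbour tags differ from the element's own tag and are non-decreasing along the spine. A tag may repeat only among links declared inactive here. The end tile checks the counts and that each step using a link has been assigned exactly once.

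An ordinary link tile has a third port. Its colour consists of the two labels, the roles and the declared ends, and it is positive at the end with the smaller tag. A jump tile has no third port. It leads from a non-hub to a hub, is declared active at the non-hub, carries no inner step, and must not be counted by an axiom (N2) at the hub.

Spine edges have an upward and a downward lane for each goal. Link edges also have one lane per goal in each direction, and two unused lanes. The wires are as follows.

- Upward lanes run to the start tile. A lane for $g$ arriving over a link merges into the upward lane for $g$.
- For a goal $g$ of the type, the start tile performs the steps that stay at the element. If they end at a non-final goal $g'$, it wires the upward lane for $g$ to the downward lane for $g'$.
- A downward lane runs to the link tile carrying its step, or to the end tile if no such tile follows. At a jump it ends. At an ordinary link it continues on the outgoing lane of the next goal.
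- Two control lanes run through the spine, one in each direction.

The root is the sum of the start tiles of the hubs. All other tiles form $T$.

A model as in Lemma 3.3 gives a solution directly. Conversely, in a solution the control lanes force each spine to be finite and to have a start and an end tile. In particular, each hub label has exactly one spine. Take the spines as elements.

Two links between the same elements would repeat a tag in the spine of an end at which one of them is declared active. So there are no multiple links, and the counts are correct except that hubs ignore incoming jumps. This is harmless for (N2) and (N3). Strands follow the planned steps, so every goal pair reaches a final goal or a jump. After a jump it is at an inner pair, from which it reaches a final goal. ∎

## 4. Finite Consistency is NExpTime-complete

All diagrams in this section are finite.

### 4.1 A Rank Bound

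Let $\langle F,H\rangle$ be the number of solutions of $F+H$. This is a connection matrix in the spirit of Freedman et al. (2007). Since we sum over all matchings, its rank grows only polynomially with the number of ports.

**Lemma 4.1** With at most $N$ colours, the functions $\langle F,\cdot\rangle$ for diagrams $F$ with at most $m$ ports span a rational vector space of dimension at most $(m+1)^{2^{k+1}N}$.

**Proof.** The cycles of a matching $M$ are disjoint. Let $U$ range over the sets of wires that are unions of cycles of $M$, and let $z$ be the number of cycles in $U$. Then $\sum_U(-1)^z$ is 1 if $M$ is a solution and 0 otherwise.

A set $U$ is such a union iff its wires have distinct exits and $M$ only pairs ports at which $U$ occupies the same slot numbers. In that case $M$ induces a permutation of $U$, and $(-1)^z$ is $(-1)^{|U|}$ times its sign.

Split $U$ into $U_F$ and $U_H$. Then $\langle F,H\rangle=\sum_{U_F}f_{F,U_F}(H)$, where $f_{F,U_F}(H)$ is the sum over $U_H$ and $M$. The *profile* of $(F,U_F)$ gives the number of ports for each colour, sign and set of occupied slots. There are at most $(m+1)^{2^{k+1}N}$ profiles.

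If two pairs have the same profile, identify their ports accordingly. Their two sets of wires are then bijections between the same entries and exits, so they differ by a fixed permutation $\tau$. The corresponding functions $f$ differ by the factor $\operatorname{sgn}\tau$. ∎

### 4.2 Reduced Diagrams

A diagram is *reduced* if no two wires share an exit and no wire has both ends at the same port.

**Lemma 4.2** Let a solution with $n$ tiles of a system of size $N$ be given. Its pieces can be given new colours and wires, on the same ports, such that:

1. there are at most $(N\log(n+2))^{\mathrm{poly}(k)}$ new colours, each determining the old one;
2. the new pieces are reduced, and the given matching remains a solution;
3. every solution of a finite sum of copies of new pieces remains a solution when the old colours and wires are restored.

**Proof.** We apply transformation (a), then (b), then (a) again. Each keeps the given solution and satisfies 3.

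*(a) Removing shared exits.* For a lane $\ell$, let $h(\ell)$ be the integer part of the binary logarithm of the number of lanes whose strand contains $\ell$. Then $h$ is non-decreasing along strands, and at most one predecessor of $\ell$ has the value $h(\ell)$. Add the values of $h$ to the colours, and delete all wires along which $h$ increases. In any matching, $h$ is constant on an old cycle, so the cycle survives the deletion.

*(b) Removing wires within a port.* After (a), the lanes form disjoint paths. Traverse each with a stack. If a lane leaves the current piece through the port by which the top lane entered it, pop the top lane and call the two lanes *partners*. Otherwise push the lane. Record in the colours which lanes are pushed and which are partners.

The wires traversed while a pushed lane $a$ is on top belong to one piece and have the form
$$a\to b_1,\quad a_1\to b_2,\quad a_2\to b_3,\ \dots$$
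Here $b_j$ is pushed and has partner $a_j$, except that the last $b_j$ may have no partner or may be the partner of $a$. Call this sequence a *visit*. The parts of a path traversed with an empty stack form a visit without $a$.

Now reverse all lanes. In place of the old wires, connect each pushed $b_j$ to the lane $a$ of its visit, if there is one. The two lie at different ports. New strands run backwards along old paths, so they are finite.

Consider any solution for the new wires. Say that a visit is a child of the visit in which its lane $a$ is some $b_j$. As the new strands are finite, the visits form a forest. An old strand moves to a child along a pushed lane and back to the parent along its partner. An old cycle would have a topmost visit. After leaving it through $b_j$, the cycle can only come back through $a_j$, and it then leaves through $b_{j+1}$. The index would increase forever, which is impossible. ∎

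### 4.3 Simultaneous Cycles

We use the classical fact that every even permutation of a finite set is a product of two full cycles (see Bertram, 1972).

**Lemma 4.3** There are numbers $t_1\le t_2\le\cdots$ with $t_k=k^{O(k)}$ and the following property. Let $\sigma_1,\dots,\sigma_k:Q\to P$ be bijections between non-empty finite sets. Suppose that, for $i\ne j$, the permutation $\sigma_i^{-1}\sigma_j$ is even and moves at least $t_k$ points. Then there is a bijection $\pi:P\to Q$ such that every $\pi\sigma_i$ is a full cycle.

**Proof.** View the $\sigma_i$ as perfect matchings of a bipartite multigraph on $P\cup Q$. To *contract* non-adjacent points $p\in P$ and $q\in Q$, delete both and let each $\sigma_i$ map $\sigma_i^{-1}(p)$ to $\sigma_i(q)$. A suitable $\pi$ for the result extends by $\pi(p)=q$. Each $\sigma_i$ is in effect composed with one transposition, so relative parities are preserved.

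Say that $h\in Q$ *separates* $i,j$ if $\sigma_i(h)\ne\sigma_j(h)$. Two points are *far* if their distance exceeds 3. Each point is far from all but at most $k^3$ points on the other side. Contracting $p$ and $q$ has these effects:

- (i) It removes or alters at most $k+1$ points of $Q$, namely $q$ and the neighbours of $p$.
- (ii) If $p,q$ are far, every remaining point of $Q$ separates all pairs it separated before.
- (iii) If $\sigma_i(h)=\sigma_j(h)=p$ and $q$ separates $i,j$, then $h$ separates $i,j$ afterwards.

The case $k=1$ is trivial, with $t_1=1$. For $k\ge2$ we contract until $\sigma_1=\sigma_2$. Call $h$ *regular* if it separates all pairs except $1,2$, and does not separate $1,2$. Put
$$s=t_{k-1}+2k^3(k+1)^3+k^3+k^4,\qquad t_k=s(k+1)^2+(s+1)k^3+1.$$

*Step 1: producing $s$ regular points.* We produce them one at a time. Take $h$ having no common neighbour with the earlier ones. By (ii) and (iii), at most $k-1$ far contractions make $h$ separate all pairs. We choose the points $q$ in these contractions also without a common neighbour with the earlier regular points.

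Next take $v\in P$, far from $h$ and the earlier points, with $\sigma_1^{-1}(v)\ne\sigma_2^{-1}(v)$. Contract $\sigma_1(h)$ with $\sigma_1^{-1}(v)$, and then $\sigma_2(h)$ with $\sigma_2^{-1}(v)$. Both contractions are allowed because $h$ and $v$ were far. Now $\sigma_1(h)=\sigma_2(h)=v$, so $h$ is regular, and the earlier points are unaffected.

Each round has at most $k+1$ contractions, and each choice excludes at most $(s+1)k^3$ points. By (i) and the value of $t_k$, all choices can be made.

*Step 2: shrinking the difference.* Let $Q_0$ be the set of points separating $1,2$, and let $P_0=\sigma_1(Q_0)=\sigma_2(Q_0)$. While $|Q_0|>k^3$, contract a far pair from $P_0\times Q_0$. This shrinks $Q_0$ and keeps regular points regular.

*Step 3: isolating the difference.* For each $p\in P_0$ in turn, choose a regular $h$ such that $h$ and $v=\sigma_1(h)$ are far from the current $P_0\cup Q_0$. At most $2k^3(k+1)^3$ candidates are excluded. Contract $p$ with $h$. Then $v$ replaces $p$ in $P_0$, and $\sigma_j^{-1}(v)\notin Q_0$ for $j\ge3$. The later contractions of this step preserve this, and the other regular points stay regular.

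*Step 4: removing the difference.* If $Q_0\neq\emptyset$, write $\sigma_1^{-1}\sigma_2=\alpha^{-1}\beta$ on $Q_0$ with full cycles $\alpha,\beta$. For $\pi_0=\alpha\sigma_1^{-1}:P_0\to Q_0$ we get $\pi_0\sigma_1=\alpha$ and $\pi_0\sigma_2=\beta$. Contract all pairs of $\pi_0$ but one. No pair is adjacent when its turn comes: for $\sigma_1,\sigma_2$ because the cycles are full, and for the others by Step 3.

Now $\sigma_1=\sigma_2$, and at least $t_{k-1}$ regular points remain. The induction hypothesis applies to $\sigma_2,\dots,\sigma_k$. ∎

### 4.4 Gluing Prescribed Ports

**Lemma 4.4** There is $K=N^{\mathrm{poly}(k)}$ with the following property. In a reduced solvable diagram with at most $N$ colours, let $X$ be a set of positive and $Y$ a set of negative ports of one colour, with $|X|,|Y|\ge K$. Then some $x\in X$ can be glued to some $y\in Y$ so that the result is reduced and solvable.

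**Proof.** Call two ports adjacent if a wire connects them. At most $k^2$ other ports lie within distance 2 of a port. Gluing two ports at distance greater than 2 keeps a diagram reduced. Put
$$D=2^k+1,\quad m_0=64ND^2k^2,\quad g=2kNm_0+2k+1,\quad t=t_k+k+1,$$
$$L=4Nm_0+2(k+1)t^kg^{2k},\qquad K=(k^2+1)L.$$
Choose distinct $x_1,\dots,x_L\in X$ and distinct $y_1,\dots,y_L\in Y$ with every $x_s$ at distance greater than 2 from every $y_{s'}$. It suffices to find a solution that pairs some $x_s$ with some $y_{s'}$.

When some ports have been glued, the wires and lanes divide the original slots into paths, which we call *segments*. The $2k$ slots of $x_s$ and $y_s$ form *probe* $s$. A probe is *live* if its slots lie on $2k$ different segments. Initially all probes are live.

*Step 1: bounding the number of paths.* Fix a solution. While it has more than $2k+1$ maximal strands, add a wire from the last entry of one to the first exit of another. Choose this exit outside the port and the probe of the entry. The diagram stays reduced and solvable, probes stay live, and no new solutions arise. Afterwards at most $2k+1$ entries have no wire.

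*Step 2: separating the lanes.* Suppose some colour has $m\ge m_0$ open positive ports. Let $(p_1,q_1),\dots,(p_m,q_m)$ be its edges in a solution of the current diagram.

A pair of ports *threatens* a live probe if gluing it would attach the end of one segment of the probe to the beginning of another. Each probe is threatened by at most $4k^2$ pairs. For $a\ne a'$, call $(a,a')$ *bad* if $p_a$ and $q_{a'}$ are within distance 2, or if they threaten more than $16D^2k^2L/m^2$ probes. The number of bad pairs is at most
$$k^2m+\frac{m^2}{4D^2}\le\frac{m(m-1)}{D^2}.$$

A random set of $D$ indices thus contains fewer than one bad pair on average, so some such set contains none. By Lemma 3.2, there is a solution with an edge $(p_a,q_{a'})$, where $a\ne a'$ and $(a,a')$ is not bad. Glue this pair. The diagram stays reduced and solvable. The $2k$ segments at the two ports are distinct and are joined in pairs, so only threatened probes cease to be live.

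Repeat this as long as possible. The number of probes lost is at most
$$N\sum_{m\ge m_0}\frac{16D^2k^2L}{m^2}\le \frac L2 .$$
At the end there are fewer than $2Nm_0$ open ports, and hence at most $g$ segments.

Discard the probes with an open port. By the pigeonhole principle, there are distinct segments $Z_1,\dots,Z_k,Z'_1,\dots,Z'_k$ and at least $(k+1)t^k$ indices $s$ such that, for all $i$, slot $i$ of $x_s$ lies on $Z_i$ and slot $i$ of $y_s$ lies on $Z'_i$. Complete the gluing to a solution. Let $A$ be the set of edges containing these $x_s$, and $B$ the set of edges containing these $y_s$.

*Step 3: mixing $A$ and $B$.* For each $i$, order $A$ along $Z_i$ and $B$ along $Z'_i$. Traverse both segments so that they cross these edges from the positive to the negative port. Arrange $A\cup B$ cyclically, with $A$ followed by $B$. Let $\sigma_i$ map the negative port of each edge to the positive port of the next one.

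Two pairs of $\sigma_i$ pass between $A$ and $B$. All others stand for parts of $Z_i$ or $Z'_i$ that contain no further lane of $A\cup B$.

Suppose we re-pair the ports of $A\cup B$ by a bijection $\pi$ such that every $\pi\sigma_i$ is a full cycle. Removing the two special pairs from this cycle leaves two paths. One leads from the first port of $A$ to the last port of $A$, and the other does the same for $B$. So the connections seen from outside are unchanged and no cycle is created. Hence $\pi$ gives a solution. This remains true if $A$ and $B$ are replaced by non-empty subsets.

If $\sigma_i\ne\sigma_j$ differ at fewer than $t$ points, cut the $i$-th orders of $A$ and $B$ at these points and keep a longest interval of each. On these subsets $\sigma_i=\sigma_j$, and earlier equalities persist. After fewer than $k$ such restrictions, $|A|,|B|>k$ and any two distinct $\sigma_i$ differ at $t$ points or more. Their relative parities are even, since each forms a full cycle with the present pairing.

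Choose a negative port $y$ of $B$ and a positive port $x$ of $A$ different from all $\sigma_i(y)$. Contract them as in the proof of Lemma 4.3, and apply that lemma to the distinct maps among the $\sigma_i$. The resulting solution pairs $x$ with $y$. ∎

### 4.5 Compressing a Solution

The certificate will be a straight-line program, as for word equations (Plandowski & Rytter, 1998). The bound on its length adapts the counting argument of Eisenbrand and Shmonin (2006).

**Theorem 4.5**
Finite solvability of wiring systems can be decided in nondeterministic time $N^{\mathrm{poly}(k)}$. A finitely solvable system has a solution with at most $2^{N^{\mathrm{poly}(k)}}$ tiles.

**Proof.** Take a solution with the least number $n$ of tiles and apply Lemma 4.2. The new pieces, each remembering its old piece, form a system of size $N'=(N\log(n+2))^{\mathrm{poly}(k)}$. Let $\mathbf n=(n_\tau)$ count the copies of each new tile $\tau$. Let $K$ be the bound of Lemma 4.4 for $N'$, and put $W=N'(2K+1)$.

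The *imbalance* of a diagram is the sum, over all colours, of the absolute difference between its numbers of positive and negative ports. The whole solution has imbalance 0. Hence a selection containing between $\theta n_\tau-1$ and $\theta n_\tau$ copies of each $\tau$, for some $\theta\in[0,1]$, has imbalance at most $N'$, with or without the root. Repeated use of Lemma 4.4 gives:

($*$) If $F+H$ is reduced and solvable and $F$ has imbalance at most $N'$, then ports of $F$ can be glued to each other until at most $W$ remain, keeping the sum reduced and solvable.

*The size of the solution.* Give the $j$-th copy of $\tau$ the value $j/n_\tau$, and sort all tiles by value. Starting from the root, add them one at a time, applying ($*$) at the start and after each addition. For $0\le j\le n$, this gives a diagram $F_j$ with at most $W$ ports, built from the root and the first $j$ tiles. Let $H_j$ be the sum of the other tiles.

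Restore the old colours and wires in these constructions. By Lemma 4.2, $\langle F_j,H_j\rangle>0$. By minimality of $n$, $\langle F_i,H_j\rangle=0$ for $i<j$. So the functions $\langle F_j,\cdot\rangle$ are linearly independent, and Lemma 4.1 for the *old* colours gives
$$\log(n+1)\le 2^{k+1}N\log(W+1)\le 2^{k+1}N\cdot\mathrm{poly}(k)\cdot\log(N\log(n+2)).$$
It follows that $\log(n+1)$, $N'$ and $W$ are all bounded by $N^{\mathrm{poly}(k)}$.

*The certificate.* Return to the new pieces, and let $\mathbf m_j=\lfloor\mathbf n/2^j\rfloor$ componentwise. A *$j$-block* is a reduced diagram with at most $W$ ports, together with a construction of it from exactly the tiles $\mathbf m_j$.

For $j=\lceil\log(n+1)\rceil,\dots,0$, we construct a multiset of $2^j$ $j$-blocks whose sum with the root and the remaining tiles $\mathbf n-2^j\mathbf m_j$ is solvable. The first blocks are empty. To pass from $j$ to $j-1$, group the blocks in pairs, add the tiles $\mathbf m_{j-1}-2\mathbf m_j$ to each pair, and apply ($*$) to each group. At most one copy of each tile is added to a group.

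Now consider all multisets of size $2^{j-1}$ over the blocks just obtained that keep the sum solvable. Continue with the one whose vector of multiplicities is lexicographically least. We claim that it has fewer than $2u$ distinct blocks, where $u=N^{\mathrm{poly}(k)}$ is chosen with
$$2^u>(uW+1)^{2^{k+1}N'}.$$

Otherwise, arrange $2u$ distinct blocks in pairs, and consider the $2^u$ sums that select one block from each pair. By Lemma 4.1, their functions $\langle F,\cdot\rangle$ satisfy a non-trivial linear relation. Let $F$ be the lexicographically greatest sum occurring in it, and write the whole diagram as $F+H$. Since $\langle F,H\rangle>0$, also $\langle F',H\rangle>0$ for a smaller sum $F'$. Replacing $F$ by $F'$ contradicts the choice of the multiset.

Thus the single $0$-block is defined by a list of $N^{\mathrm{poly}(k)}$ blocks. Each is obtained from two earlier blocks and at most $N'$ tiles by gluing.

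The algorithm guesses such a list directly over the original tiles. It computes the wires of each block and checks that no cycle arises. Finally it guesses and checks a solution of the root plus the last block. Every accepted list unfolds to a solution. By Lemma 4.2, the list constructed above is accepted. ∎

**Corollary 4.6**
Finite consistency of $\mathcal{ZOIQ}$ knowledge bases is NExpTime-complete. A finitely consistent knowledge base has a model of at most doubly exponential size.

**Proof.** In Lemma 3.4, $N$ is exponential and $k$ is polynomial, so Theorem 4.5 gives both upper bounds. Hardness is Theorem 3.8 of Tobies (2000), whose reduction only has finite tori as models. ∎

## 5. Reasoning over Arbitrary Models

An infinite solution will be built by extending a finite one. We first describe what a strand does in the part that is still missing. The description resembles the annotations used for two-way tree automata (Vardi, 1998).

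### 5.1 Returns and Caps

**Definition 5.1** *A* colour with returns *specifies, for some lanes, a lane of the opposite direction on the same edge, its* return. *The other lanes are* free. *A* cap *is a one-port diagram whose wires lead from each non-free entry to its return.*

*A piece is* coherent *if gluing caps to all its ports creates no cycle, and gluing caps to all ports but any one yields a cap.*

Follow a free entry of a coherent piece with caps on all other ports. The strand either ends in the piece or enters a cap through a free exit at another port. In the second case we say that a *shortcut* leads from the entry to this exit. In a matching, the return of a lane is *true* if it lies on the strand of that lane.

**Lemma 5.2** For coherent pieces and caps, the following hold.

1. A finite tree of pieces with caps on all open ports but one has no cycle and has the wires of a cap.
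2. In a finite solution, all returns are true.
3. If all returns are true, the strand of a free lane follows its shortcut in the piece it enters, or ends in that piece if there is no shortcut.

**Proof.** Part 1 follows by induction from the leaves. For 2, use induction on the length of the strand. The lanes through which it leaves the piece at other ports have shorter strands, so their returns are true. The strand therefore behaves as if those ports were capped, and coherence applies. The same observation gives 3. ∎

### 5.2 Certificates

Let $T_\infty$ be a set of coherent tiles. The *type* of a lane is its colour and number. The *route graph* has as vertices the free lane types whose colour occurs in $T_\infty$. It has an arc for each shortcut of a tile in $T_\infty$. A vertex is *terminal* if it is the type of an entry without a shortcut in some such tile. A *trap* is a strongly connected component with no outgoing arc and no terminal vertex. Every vertex reaches a terminal vertex or a trap.

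A non-empty walk in the route graph describes a *chain*. This is a row of tiles, one per arc, with caps on the side ports and with a first and a last open port. A chain is *blocking* if no strand leads from its last port to its first. Its *width* is the number of lanes at the last port that are reached from the first port by shortcuts. A chain is at most as wide as any of its subchains.

A trap $Z$ is *closed* if, in every tile of $T_\infty$, every exit with type in $Z$ is the end of a shortcut that starts in $Z$. It is *branching* if some finite tree of tiles from $T_\infty$ has entries with types in $Z$ at two different open ports, from which shortcuts lead to the same open exit.

**Definition 5.3** *Refine the colours of a system $(R,T)$ by returns and by a* mark *0, 1 or 2 on each lane. Let $R^*$ be a coherent refinement of $R$, let $T^*$ be a set of coherent refinements of tiles, and let $T_\infty\subseteq T^*$. The root and the tiles outside $T_\infty$ are called* rare.

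*Consider a finite solution made of $R^*$, tiles from $T^*$, and caps for colours occurring in $T_\infty$. A lane is* safe *if its strand does not end in a cap. A* source *for a trap $Z$ is a cap left by a safe lane with type in $Z$. The solution is a* stage *if all lanes at rare pieces are safe, every trap has a source, and the traps that are not closed are assigned pairwise distinct sources, called* reserved.

*The triple $(R^*,T^*,T_\infty)$ is a* certificate *if:*

- **(C1)** *for each cap with a colour occurring in $T_\infty$, some finite tree of tiles from $T_\infty$ has an open port of the same colour and sign, at which it realises all wires of the cap without using other open ports;*
- **(C2)** *every trap is closed or branching, and contains the walk of a blocking chain;*
- **(C3)** *there is a stage.*

**Lemma 5.4** A solvable wiring system has a certificate.

**Proof.** View a solution as a multigraph on its pieces, and lift strands to the universal cover. The return of a lane is the lane by which its lifted strand first crosses the same edge again, if it does. With these returns, all pieces are coherent. For any choice of marks, let $T^*$ consist of the refined tiles that occur, and $T_\infty$ of those that occur infinitely often. There are then finitely many rare pieces.

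*Choosing the marks.* A *ray* is an infinite sequence of free lanes $\ell_0,\ell_1,\dots$ with a shortcut from each $\ell_{i+1}$ to $\ell_i$. Call a marking *admissible* if:

- marks decrease along only finitely many shortcuts;
- no ray consists of lanes marked 1;
- the lanes marked 2 are a union of finitely many rays.

The constant marking 0 is admissible. Let $c_j$ be the number of refined colours that occur infinitely often and have exactly $j$ non-zero marks. Choose an admissible marking with $(c_0,\dots,c_k)$ lexicographically least.

Let $Z$ be a trap, and call lanes with type in $Z$ *$Z$-lanes*. There are infinitely many. Shortcuts lead from each through $Z$-lanes into a rare piece, since strands are finite and $Z$ has no terminal vertex. So the $Z$-lanes form a finitely branching forest with finitely many roots. By König's lemma, it contains a ray. Marks do not decrease along arcs of the route graph, so all $Z$-lanes have the same mark, and this mark is not 1.

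Suppose the mark is 2. An exit with type in $Z$ of a tile in $T_\infty$ occurs infinitely often on one of the finitely many rays. That ray eventually avoids rare pieces. Its part between two late occurrences is a closed walk in the route graph that ends with a shortcut of this tile. Hence $Z$ is closed.

Suppose the mark is 0 and the forest has only finitely many rays starting at its roots. Mark their lanes 2 and all other $Z$-lanes 1. The first and third conditions of admissibility still hold. For the second, a ray with infinitely many $Z$-lanes eventually lies in the forest and is then marked 2, and any other ray eventually has its old marks. All colours containing a type from $Z$ gain non-zero marks, and the other colours are unchanged. This decreases $(c_0,\dots,c_k)$, a contradiction.

So if $Z$ is not closed, some tree of its forest has arbitrarily many disjoint rays. In particular, some level of this tree has more than $k$ lanes. Take the first level whose lanes do not all enter through one port. The row of tiles leading from there to the root lane shows that $Z$ is branching.

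*Condition (C2).* A ray $\ell_0,\ell_1,\dots$ in the forest lifts to a simple path in the cover. The strands starting on the edge of $\ell_0$ are finite, so for large $d$ none reaches the edge of $\ell_d$. Caps reproduce the behaviour of the side branches of the cover. Hence the chain from $\ell_d$ to $\ell_0$ is blocking.

*Condition (C1).* Strands of lanes at rare pieces meet only finitely many edges. Choose another edge of the required colour. A strand that starts on this edge and returns to it meets no rare piece in between. In the cover, take the tile on the required side together with all tiles visited by these returning strands.

*Condition (C3).* For each trap choose a ray starting at a root of its forest. For each non-closed trap choose more than $k$ times as many eventually disjoint such rays as there are traps. Take a finite set of pieces containing the rare ones, their neighbours, all pieces met by strands of their lanes, and the initial parts of the chosen rays up to the point where those of each trap are disjoint. Put caps on the ports leading out of this set.

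Cap wires only skip parts of original strands, so there is no cycle. Lanes at rare pieces are safe. By Lemma 5.2, the first lane of each chosen ray that comes from outside the set is safe. A cap has only $k$ lanes, so there are enough sources to reserve distinct ones. ∎

**Lemma 5.5** A wiring system with a certificate is solvable.

**Proof.** We describe operations that turn stages into stages and keep safe lanes safe.

*Growing.* Replace an unreserved cap by a finite capped tree of tiles from $T_\infty$. By Lemma 5.2, no cycle arises and safe lanes stay safe. If the cap was a source for a closed trap, following shortcuts backwards within that trap leads to a new source in the tree.

We may also replace a cap reserved for $Z$, provided the tree has a new source for $Z$, which we then reserve. There are two ways to ensure this.

- *Shielding* attaches a chain within $Z$ that ends with the safe lane and contains a blocking subchain. The cap on its first port is a source that no strand of an older lane reaches. We can shield an unreserved source in the same way.
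- *Splitting* attaches a tree witnessing that $Z$ is branching, connected to the safe lane by a chain within $Z$. This gives two sources, either of which may be reserved.

*Joining.* Let $x\ne y$ be unreserved caps, where a lane $z$ with type in a trap $Z$ enters $x$, and a safe lane $s$ with type in $Z$ leaves $y$. Replace both caps by one chain $w$ within $Z$ that leads from $z$ to $s$. Choose $w$ so that it contains a blocking subchain and a subchain of the least width possible within $Z$.

No strand crosses $w$ backwards. By Lemma 5.2(1), $w$ therefore has exactly the wires of the two caps, together with some *new wires* from free entries at $x$ to exits at $y$. All old returns thus remain true. Returns in $w$ are true if both ends of $w$ are capped, and the old part realises the wires of those caps. So all returns are true, and Lemma 5.2(3) applies. Old safe strands use no new wire and remain safe.

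A new cycle would use a new wire. It thus suffices to show that every free lane entering $w$ at $x$ has a finite strand. Such a strand either ends within $w$, or follows shortcuts to a free lane $a$ at $y$.

Since $s$ was safe and $Z$ is a trap, shortcuts in the old stage lead from $s$ along a possibly empty walk $v$ in $Z$ into a rare piece. By minimality, $wv$ has the same width as $w$. Hence every lane counted in the width of $w$ is carried by shortcuts through all of $v$. In particular, $a$ leads to a lane at the rare piece, which is safe. So there is no cycle. Moreover $z$ now leads to $s$ and is safe.

If $x$ or $y$ was a source for a closed trap, follow shortcuts backwards within that trap from its safe lane. We arrive at a cap or a rare piece. In the second case, the strand from the rare piece would cross $w$ from end to end, whereas old safe strands use no new wire. So we arrive at a cap, which is a new source. The result is a stage.

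*Completing a strand.* Let $\ell$ be a lane of a stage. If it is not safe, shield all reserved caps. Its strand now ends in an unreserved cap. Grow a chain there to a terminal vertex or to a trap $Z$. In the first case, one more tile ends the strand and makes $\ell$ safe.

In the second case, the strand enters an unreserved cap $x$ by a lane with type in $Z$. Take a source $y$ for $Z$. If it is reserved, split it for the trap that reserves it, and make the new reservation so that $Z$ has an unreserved source $y$. If $y=x$, shield $y$. The strand of $\ell$ then ends in a different cap, still by a lane with type in $Z$. Joining now makes $\ell$ safe.

Once $\ell$ is safe, shield all reserved caps again, and replace every unreserved cap by a tree from (C1). The strand of $\ell$ now meets no cap at all, and every cap of the original stage has been replaced.

Repeat this so that each lane is eventually treated. Edges between tiles or the root are never changed. In the limit, all ports are matched and all strands are finite. ∎

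### 5.3 Complexity Results

**Theorem 5.6**
Consistency of $\mathcal{ZOIQ}$ knowledge bases is NExpTime-complete, also with cardinality restrictions and binary coding of numbers.

**Proof.** Hardness is again Theorem 3.8 of Tobies (2000). By Lemmas 2.2, 3.4, 5.4 and 5.5, it suffices to guess and verify a certificate in time $N^{\mathrm{poly}(k)}$. The triple $(R^*,T^*,T_\infty)$ has that size, and coherence, traps and closedness can be computed directly.

Conditions (C1) and (C2) ask for finite trees with prescribed wires or shortcuts at no more than three ports. There are $N^{\mathrm{poly}(k)}$ such behaviours. The realisable ones are computed by starting with single tiles and closing under gluing along one edge.

For (C3), add a bit to each lane that claims it to be safe. Admit only pieces and caps in which wires preserve a set bit, all bits at rare pieces are set, and no free entry of a cap has its bit set. Guess caps that serve as sources, distinct ones for the non-closed traps, and add them to the root. A stage exists iff, for some guess, the resulting system is finitely solvable. Theorem 4.5 decides this. ∎

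**Corollary 5.7**
Concept satisfiability, consistency and finite consistency are NExpTime-complete for every DL between $\mathcal{ALCQIO}$ and $\mathcal{ZOIQ}$, and in particular for $\mathcal{CINO}$.

**Proof.** A concept $C$ is satisfiable iff $\{(\geqslant1\ C)\}$ is consistent. The lower bounds are Corollaries 4.9 and 4.13 of Tobies (2000). The reduction behind the first preserves the domain, so it also applies to finite models. ∎

## 6. Conclusion

Nominals, inverse roles and number restrictions together raise the complexity of reasoning to NExpTime, and regular roles do not raise it further. This holds over arbitrary and over finite models, and for either coding of numbers. In the finite case, the part usually played by the tree model property is played by Lemma 4.4. It allows a model to be rebuilt from exponentially many kinds of blocks, each with a boundary of exponential size.

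The proof uses the standard restriction that only simple roles are counted, and it does not address conjunctive queries. The algorithm guesses a certificate of exponential size and is not suited to implementation. A goal-directed calculus for $\mathcal{ZOIQ}$ remains to be found.
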